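\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of Width-Independent Compressibility\\ of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network with analytic activations has many more neurons than its function requires. Wang, Wang and Ziyin proved that, for inputs of dimension $d$, every hidden layer can be reduced to $O((\log(1/\varepsilon))^d)$ of its own neurons with uniform output error $\varepsilon$. We give a one-page proof of their theorem, with explicit width bounds at least as good as theirs. All layers are compressed at once. The Schwarz lemma bounds the error made in each layer, and one linear recursion carries it to the output. No layer ordering, intermediate networks, or per-layer error budgets are needed.
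\end{abstract}

\section{Introduction}
\label{sec:intro}

Every neuron of a deep network is a function of the same input. If that input has few coordinates and the functions are analytic, a wide layer must contain many approximate linear relations. One can hope to use these relations to delete most of the neurons.

\citet{wwz}, abbreviated WWZ below, made this precise for deep multilayer perceptrons (MLPs). By matching input derivatives through order $k$, they retain at most
\[
    D_k=\binom{d+k}{d}
\]
neurons in a layer, and they show that $k=O(\log(1/\varepsilon))$ suffices for uniform error $\varepsilon$. The original widths affect the bound only through norms and analyticity constants.

The longest part of their proof is the passage from one layer to many. They compress the layers one at a time and show that a backward order preserves the analytic constants. They then telescope over the intermediate networks, using downstream Lipschitz bounds. A circularity remains: the error budgets determine the widths, the widths determine the Lipschitz bounds, and those bounds determine the budgets. They resolve it by solving a self-consistency inequality and checking that the resulting allocation is feasible.

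We show that these steps can be omitted. Fix one order $k$, compress all layers simultaneously, and compare the result $\widetilde F$ directly with the $L$-layer teacher $F$. This gives
\begin{equation}
\label{eq:intro}
    \sup_{x\in\Omega}\|\widetilde F(x)-F(x)\|_\infty
    \le B\,D_k^{L-1}e^{-(k+1)\lambda}
\end{equation}
on the input domain $\Omega$, with explicit teacher constants $B$ and $\lambda>0$. The right side is a polynomial in $k$ times a decaying exponential. The target accuracy enters only at the end, when $k$ is chosen. The principle behind the proof is the following.
\begin{quote}
\textit{Only the teacher's neurons need to be analyzed. The compressed network is then tracked through a single forward pass.}
\end{quote}

Our contributions are:
\begin{itemize}
    \item A proof of the deep compression theorem from one recursion (Theorem~\ref{thm:deep}).
    \item A single-layer bound obtained from the Schwarz lemma, which replaces WWZ's Taylor-tail estimates and improves their constant (Theorem~\ref{thm:one}).
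    \item Two by-products: at a common order $k$, every layer ordering yields the same network (Proposition~\ref{prop:order}), and sigmoid and tanh networks need no restriction on the input radius (Corollary~\ref{cor:radius}).
\end{itemize}

Section~\ref{sec:setup} gives the hypotheses and Section~\ref{sec:related} credits the ingredients. Sections~\ref{sec:one} and~\ref{sec:deep} present the construction and the theorems, and Section~\ref{sec:discussion} discusses their scope. The complete proof is in Appendices~\ref{app:one} and~\ref{app:deep}. Appendix~\ref{app:compare} checks it against WWZ's exact constants, and Appendix~\ref{app:extra} proves the by-products.

\section{Problem setup}
\label{sec:setup}

The teacher has depth $L\ge2$, layer widths $d_\ell$, and input dimension $d_0=d\ge1$:
\[
    h^{(0)}=x,\qquad
    y^{(\ell)}=W^{(\ell)}h^{(\ell-1)},\qquad
    h^{(\ell)}=\sigma(y^{(\ell)}),\qquad
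    F=y^{(L)}.
\]
The hidden layers are $\ell=1,\dots,L-1$, and a \emph{neuron} is a coordinate $h^{(\ell)}_i$, viewed as a function of $x$. We omit biases from the notation: a retained neuron keeps its bias, which cancels in every comparison of pre-activations below. Inputs range over a bounded set $\Omega\subset\R^d$ of Euclidean radius $R=\sup_{x\in\Omega}\|x\|>0$.

Write $\|u\|_\Omega=\sup_{x\in\Omega}\|u(x)\|_\infty$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, and we put $V_\ell=\|W^{(\ell+1)}\|_\infty$. A subscript $K$ selects the coordinates of a vector, or the rows of a matrix, indexed by $K$. Empty sums and norms of empty vectors are zero.

\begin{assumption}[Holomorphic neurons]
\label{asm:holo}
For some $r_\ell>R$, the neurons of layer $\ell$ extend from the real ball of radius $r_\ell$ to holomorphic functions on $\{z\in\C^d:\|z\|<r_\ell\}$, of modulus at most $M_\ell$. We set $\lambda_\ell=\log(r_\ell/R)$.
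\end{assumption}

\begin{assumption}[Lipschitz activation]
\label{asm:lip}
The activation $\sigma$ is $L_\sigma$-Lipschitz on $\R$.
\end{assumption}

\paragraph{WWZ's hypotheses imply ours.}
Assumption~\ref{asm:lip} is a hypothesis of their deep theorem, and we use it only for ours. For Assumption~\ref{asm:holo}, let $f=h^{(\ell-1)}$ and let $W_{\max}$ be the largest Euclidean row norm of $W^{(\ell)}$. WWZ assume that $f$ is holomorphic for $\|z\|<\rho_f$. They also assume that $\sigma$ is holomorphic on a domain containing the disk of radius $\rho_\sigma$ about $w^\top f(0)$ whenever $\|w\|\le W_{\max}$. Their working radius is any $\rho_0$ with
\[
    R<\rho_0<\sup\{r<\rho_f:\ rW_{\max}L_f(r)<\rho_\sigma\},
    \qquad L_f(r)=\sup_{\|z\|\le r}\|Jf(z)\|_{\mathrm{op}}.
\]
Take $r>\rho_0$ in this set. For $\|z\|\le r$ and $\|w\|\le W_{\max}$, the mean value inequality gives $|w^\top(f(z)-f(0))|<\rho_\sigma$. Hence $\sigma(w^\top f(z))$ is holomorphic in $z$ and continuous in $(z,w)$. Assumption~\ref{asm:holo} therefore holds with $r_\ell=\rho_0$ and with $M_\ell$ equal to their constant $M_g$, the maximum of $|\sigma(w^\top f(z))|$ over $\|z\|\le\rho_0$ and $\|w\|\le W_{\max}$.

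\section{Related works}
\label{sec:related}

\paragraph{Approximation theory.}
Networks with smooth activations approximate analytic targets at fast rates \citep{mhaskar}. Such results choose new neurons freely, whereas compression here selects neurons of a given network. Our two tools are classical. Maximizing a determinant to obtain expansion coefficients in $[-1,1]$ is Auerbach's argument, known in learning theory through barycentric spanners \citep{ak}. Forcing a high-order zero by linear algebra and then applying the Schwarz lemma is the standard treatment of auxiliary functions in transcendence theory \citep{waldschmidt}.

\paragraph{Pruning by neuron selection.}
Spectral pruning \citep{suzuki} reconstructs each teacher layer from a subset of its neurons and absorbs the reconstruction matrix into the next layer. \citet{chee} do the same with interpolative decompositions. Our weight formula, Eq.~\eqref{eq:weights}, is the one used in these papers, and \citet{suzuki} already analyze a simultaneous procedure as well as a backward one. Both papers select neurons from data and bound mean-square error or risk.

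\paragraph{Moment and derivative matching.}
\citet{wang} compress permutation-symmetric systems by matching moments. The closest work is WWZ, whose proof is the only earlier one we know for the theorem considered here. The theorem, the matching of input derivatives, and the use of maximum volume to select neurons are theirs. What we change is the error analysis. None of their results is used in our proofs.

\section{Proof idea for compressing one layer}
\label{sec:one}

Fix a hidden layer and write $h=h^{(\ell)}$. We approximate the neurons themselves, leaving the outgoing weights aside until the last step.

\paragraph{Selecting neurons.}
A \emph{skeleton of order $k$} for $h$ is a set $K$ of at most $D_k$ neurons, together with a real $d_\ell\times|K|$ matrix $A$, such that
\begin{itemize}
    \item every entry of $A$ lies in $[-1,1]$, and
    \item $h$ and $Ah_K$ have the same Taylor polynomial of degree $k$ at the origin.
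\end{itemize}
The Taylor polynomials of the neurons lie in a space of dimension $D_k$, and a basis of largest volume among them provides a skeleton. The residual $h-Ah_K$ is bounded on a complex ball and vanishes to order $k+1$ at its center, so it is exponentially small on $\Omega$.

\begin{lemma}[Skeletons]
\label{lem:skeleton}
Under Assumption~\ref{asm:holo}, layer $\ell$ has a skeleton of every order $k\ge0$. Each such skeleton satisfies
\begin{equation}
\label{eq:skeleton}
    \|A\|_\infty\le D_k,
    \qquad
    \|h-Ah_K\|_\Omega\le 2D_kM_\ell\,e^{-(k+1)\lambda_\ell}.
\end{equation}
\end{lemma}

\paragraph{Reweighting.}
To compress the layer, keep the neurons in $K$ and absorb $A$ into the outgoing weights.

\begin{theorem}[One-layer compression]
\label{thm:one}
Let layer $\ell$ satisfy Assumption~\ref{asm:holo}, and let $(K,A)$ be a skeleton of order $k$. Replacing $W^{(\ell)}$ by $W^{(\ell)}_K$ and $W^{(\ell+1)}$ by $W^{(\ell+1)}A$ leaves at most $D_k$ neurons in the layer. The new pre-activation $\tilde y^{(\ell+1)}$ satisfies
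\[
    \|\tilde y^{(\ell+1)}-y^{(\ell+1)}\|_\Omega
    \le 2D_kV_\ell M_\ell\,e^{-(k+1)\lambda_\ell}.
\]
\end{theorem}

\section{Compressing all layers}
\label{sec:deep}

Choose a skeleton $(K_\ell,A_\ell)$ of order $k$ for each hidden layer \emph{of the teacher}. Let $A_0=I$, and let $K_L$ contain all output coordinates. The compressed network $\widetilde F$ has activation $\sigma$ and weights
\begin{equation}
\label{eq:weights}
    \widetilde W^{(\ell)}=W^{(\ell)}_{K_\ell}\,A_{\ell-1},
    \qquad \ell=1,\dots,L.
\end{equation}
During a forward pass, layer $\ell$ multiplies the inherited error by at most $D_kL_\sigma V_\ell$ and adds at most the error in Theorem~\ref{thm:one}. This leads to the constants
\[
    \lambda=\min_{1\le\ell<L}\lambda_\ell,\qquad
    C=\max_{1\le\ell<L}V_\ell M_\ell,\qquad
    \Lambda=\prod_{\ell=2}^{L-1}\max\{1,L_\sigma V_\ell\},\qquad
    B=2(L-1)C\Lambda.
\]

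\begin{theorem}[Deep MLP compression]
\label{thm:deep}
Suppose Assumption~\ref{asm:holo} holds at every hidden layer and Assumption~\ref{asm:lip} holds. For every $k\ge0$, the network in Eq.~\eqref{eq:weights} has hidden widths at most $D_k$ and satisfies
\begin{equation}
\label{eq:deep}
    \|\widetilde F-F\|_\Omega\le B\,D_k^{L-1}e^{-(k+1)\lambda}.
\end{equation}
In particular, every accuracy $\varepsilon>0$ is attained. If $B>0$, it is attained with hidden widths at most
\begin{equation}
\label{eq:width}
    \frac{1+o(1)}{d!}\left(\frac{\log(B/\varepsilon)}{\lambda}\right)^{d}
    \qquad(\varepsilon\to0),
\end{equation}
where the $o(1)$ term depends only on $B/\varepsilon$, $d$, $L$ and $\lambda$.
\end{theorem}

The network has at most $(d+d_L)D_k+(L-2)D_k^2$ weights, which is polylogarithmic in $1/\varepsilon$. Since a finite teacher represents itself exactly, the explicit constants are an essential part of such a theorem. Appendix~\ref{app:compare} shows that, for every $\varepsilon$, the least width certified by Eq.~\eqref{eq:deep} is at most WWZ's cap.

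\paragraph{Effective input dimension.}
Suppose $h^{(\ell)}=\bar h\circ\pi$ on $\Omega$, where $\pi:\Omega\to U\subset\R^m$ is any map and $\bar h$ satisfies Assumption~\ref{asm:holo} for the domain $U$. Apply Lemma~\ref{lem:skeleton} to $\bar h$ and compose with $\pi$. This gives Eq.~\eqref{eq:skeleton} with $D_k=\binom{m+k}{m}$, and the error proofs use no other property of skeletons. Thus each layer's width is governed by its own $m$, and Theorem~\ref{thm:deep} holds with $d$ replaced by the largest of these dimensions. This includes WWZ's corollaries for analytic parameterizations and architectural bottlenecks.

\paragraph{The order of compression.}
WWZ prove a guarantee only for backward compression. In experiments with a common order $k$, they find that forward compression gives the same results up to rounding. In exact arithmetic this is an identity.

\begin{proposition}[All orders agree]
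\label{prop:order}
Let $\sigma$ be smooth. Fix $k$ and a deterministic rule that computes a skeleton from a layer's Taylor polynomials of degree $k$. Compress each hidden layer once, in any order, applying the rule to the current network. The result is the network in Eq.~\eqref{eq:weights} obtained by applying the rule to the teacher.
\end{proposition}

\section{Discussion and outlook}
\label{sec:discussion}

The theorem rests on a comparison of two rates. Replacing a layer by a skeleton amplifies errors polynomially in $k$, while the error it introduces decays exponentially. Analyticity is used only to establish Eq.~\eqref{eq:skeleton}, so extensions need only supply those two inequalities. For example, matching derivatives at several points removes the radius restriction, which fails for the trained sigmoid networks in WWZ's experiments.

\begin{corollary}[Arbitrary input radius]
\label{cor:radius}
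Suppose $\sigma$ extends holomorphically to the strip $|\im t|<\tau$, with $|\sigma|\le M$ and $|\sigma'|\le L_\sigma$ there, as sigmoid and tanh do. For any teacher and any bounded $\Omega$, put
\[
    r=\frac{\tau}{\max\{1,\|W^{(1)}\|_\infty\}\prod_{\ell=1}^{L-2}\max\{1,L_\sigma V_\ell\}},
    \qquad N=(1+4R/r)^d.
\]
For every $k\ge0$, some network of the form~\eqref{eq:weights} has hidden widths at most $ND_k$ and uniform error at most $B(ND_k)^{L-1}2^{-(k+1)}$, where $B$ is computed with $M_\ell=M$.
\end{corollary}

The other limitations of the original theorem remain. The bound deteriorates quickly with the effective dimension, and it does not cover ReLU. We also make no claim about the cost of finding a basis of largest volume.

\appendix

\section{Proofs for single-layer compression}
\label{app:one}

We use the Schwarz lemma in the following form. If $\varphi$ is holomorphic on the open unit disk, $|\varphi|\le H$, and $\varphi$ vanishes to order at least $k+1$ at $0$, then $|\varphi(t)|\le H|t|^{k+1}$. This is the maximum principle applied to $\varphi(t)/t^{k+1}$.

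\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
Let $p_i$ be the Taylor polynomial of degree $k$ of $h_i$ at $0$. The $p_i$ span a real space of dimension $n\le D_k$. Fix coordinates on this space and choose a set $K$ of $n$ indices maximizing $|\det(p_j)_{j\in K}|$, with $K=\varnothing$ if $n=0$. The chosen polynomials form a basis, so $p_i=\sum_{j\in K}A_{ij}p_j$ for all $i$. Replacing $p_j$ by $p_i$ multiplies the determinant by $A_{ij}$, so $|A_{ij}|\le1$. Thus $(K,A)$ is a skeleton.

For any skeleton, $\|A\|_\infty\le|K|\le D_k$. Each coordinate $u$ of $h-Ah_K$ is therefore bounded by $(1+D_k)M_\ell\le2D_kM_\ell$ on the complex ball of radius $r_\ell$, and it vanishes to order at least $k+1$ at $0$. For nonzero $x\in\Omega$, apply the Schwarz lemma to $\varphi(t)=u(t\,r_\ell\,x/\|x\|)$ at $t=\|x\|/r_\ell\le e^{-\lambda_\ell}$. This gives $|u(x)|\le2D_kM_\ell e^{-(k+1)\lambda_\ell}$.
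\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The difference is $W^{(\ell+1)}(Ah_K-h)$. Apply Eq.~\eqref{eq:skeleton}.
\end{proof}

\section{Multi-layer composition}
\label{app:deep}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $\tilde y^{(\ell)}$ be the pre-activations of $\widetilde F$, and set $E_\ell=\|\tilde y^{(\ell)}-y^{(\ell)}_{K_\ell}\|_\Omega$. Then $E_1=0$ and $E_L=\|\widetilde F-F\|_\Omega$. Since $h^{(\ell)}_{K_\ell}=\sigma(y^{(\ell)}_{K_\ell})$, Eq.~\eqref{eq:weights} gives
\begin{equation}
\label{eq:identity}
    \tilde y^{(\ell+1)}-y^{(\ell+1)}_{K_{\ell+1}}
    =W^{(\ell+1)}_{K_{\ell+1}}
    \Bigl[A_\ell\bigl(\sigma(\tilde y^{(\ell)})-\sigma(y^{(\ell)}_{K_\ell})\bigr)
    +\bigl(A_\ell h^{(\ell)}_{K_\ell}-h^{(\ell)}\bigr)\Bigr].
\end{equation}
By Eq.~\eqref{eq:skeleton},
\[
    E_{\ell+1}\le D_kL_\sigma V_\ell\,E_\ell+2D_kC\,e^{-(k+1)\lambda}.
\]
Unrolling this recursion gives $L-1$ copies of the last term. The copy from layer $\ell$ is multiplied by $\prod_{j=\ell+1}^{L-1}D_kL_\sigma V_j\le D_k^{L-2}\Lambda$. This proves Eq.~\eqref{eq:deep}.

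To choose $k$, note that $1\le D_k\le Q_k$, where $Q_k=(k+d)^d/d!$. Hence the bound tends to zero. For $B>0$ and small $\varepsilon$, put
\begin{equation}
\label{eq:k}
    T=\frac{\log(B/\varepsilon)}{\lambda},
    \qquad
    k=\Bigl\lceil T+\frac{d(L-1)}{\lambda}\log(2T)\Bigr\rceil.
\end{equation}
Once $T$ is large in terms of $d,L,\lambda$, we have $k+d\le2T$. Then
\[
    BQ_k^{L-1}e^{-(k+1)\lambda}\le B(2T)^{d(L-1)}e^{-k\lambda}\le Be^{-\lambda T}=\varepsilon,
\]
and the widths are at most $Q_k=(1+o(1))T^d/d!$.
\end{proof}

\section{Comparison with the original bounds}
\label{app:compare}

This appendix translates our bounds into WWZ's notation. Take $r_\ell=\rho_0$ and $M_\ell=M_g$ as in Section~\ref{sec:setup}. Their constants are
\[
    C_0^{(\ell)}=V_\ell M_\ell\frac{r_\ell}{r_\ell-R},\qquad
    C^\star=\max_\ell C_0^{(\ell)},\qquad
    \Lambda'=\max\{1,L_\sigma\}^{L-2}\prod_{\ell=1}^{L-1}\max\{1,V_\ell\},
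\]
where $\Lambda'$ abbreviates their $(L_\sigma^+)^{L-2}\Lambda_0^\star$. Their $\lambda^\star$ is our $\lambda$. Clearly $C\le C^\star$ and $\Lambda\le\Lambda'$. Like WWZ, we consider the nondegenerate cases $C_0^{(\ell)}>0$ and $C^\star>0$, respectively.

\paragraph{One layer.}
After exponentiation, the condition in their intermediate-layer theorem reads
\[
    2C_0^{(\ell)}Q_k\,e^{-(k+1)\lambda_\ell}\le\varepsilon_\ell.
\]
Under this condition, Theorem~\ref{thm:one} gives error at most $\varepsilon_\ell$ with at most $D_k$ of the original rows, as they assert. Put $T=\lambda_\ell^{-1}\log(2C_0^{(\ell)}/\varepsilon_\ell)$. The least admissible $k$ is at least $T-1$, because $Q_k\ge1$. It is at most $T+O(\log T)$, by Eq.~\eqref{eq:k} with $(L,B,\lambda)=(2,2C_0^{(\ell)},\lambda_\ell)$. Their asymptotics for the order and the width follow.

\paragraph{All layers.}
Their deep theorem uses a number $\overline\Lambda\ge1$, a budget $s=\varepsilon/((L-1)\overline\Lambda)$, and an order $\bar k$ satisfying
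\begin{equation}
\label{eq:theirs}
    2C^\star Q_{\bar k}\,e^{-(\bar k+1)\lambda}\le s,
    \qquad
    \Lambda'D_{\bar k}^{L-2}\le\overline\Lambda.
\end{equation}
Here $\bar k$ is the least order satisfying the first inequality, and the second is their self-consistency condition on $\overline\Lambda$. Their width cap is $D_{\bar k}$. Multiplying the two inequalities gives
\[
    BD_{\bar k}^{L-1}e^{-(\bar k+1)\lambda}\le(L-1)s\overline\Lambda=\varepsilon.
\]
So Theorem~\ref{thm:deep} attains error $\varepsilon$ within their cap, for every admissible $\overline\Lambda$.

Their estimate of $\overline\Lambda$ can also be read off. Choose $k$ with $2(L-1)C^\star\Lambda'Q_k^{L-1}e^{-(k+1)\lambda}\le\varepsilon$, and set $\overline\Lambda=\Lambda'Q_k^{L-2}$. Then $\bar k\le k$, so Eq.~\eqref{eq:theirs} holds. By Eq.~\eqref{eq:k} we may take $k=O(\log(1/\varepsilon))$, which gives $\log\overline\Lambda=O(dL\log\log(1/\varepsilon))$.

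\paragraph{The output of their algorithm.}
When their backward pass reaches layer $\ell$, its neurons are still those of the teacher. Their maximal minor is an instance of the determinant choice in Lemma~\ref{lem:skeleton}. Their output therefore has the form~\eqref{eq:weights}, with skeletons of orders $k_\ell\le\bar k$. These orders are chosen using the surviving outgoing rows, and by that choice
\[
    2D_{k_\ell}\bigl\|W^{(\ell+1)}_{K_{\ell+1}}\bigr\|_\infty M_\ell\,e^{-(k_\ell+1)\lambda_\ell}\le s.
\]
Equation~\eqref{eq:identity} now gives $E_{\ell+1}\le D_{\bar k}L_\sigma V_\ell E_\ell+s$. Hence $E_L\le(L-1)\Lambda D_{\bar k}^{L-2}s\le\varepsilon$ for that particular network as well.

\section{Proofs of the by-products}
\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Compressing layer $\ell$ leaves the surviving neurons in layers $1,\dots,\ell$ unchanged. It changes the next pre-activation by $O(\|x\|^{k+1})$ as $x\to0$. Later neurons are smooth functions of that pre-activation, so they also change by $O(\|x\|^{k+1})$. Every surviving neuron therefore keeps its Taylor polynomial of degree $k$, and the rule always returns the teacher's skeleton. Finally, selecting rows of a matrix commutes with multiplying it on the right, so the final weights are those of Eq.~\eqref{eq:weights}.
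\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Since $\sigma$ is real on $\R$, we have $|\im\sigma(t)|\le L_\sigma|\im t|$ in the strip. For $\|\im z\|<r$, induction over the hidden layers gives
\[
    \|\im y^{(\ell)}(z)\|_\infty
    \le\|\im z\|\,\|W^{(1)}\|_\infty\prod_{j=1}^{\ell-1}L_\sigma V_j<\tau.
\]
Thus every neuron is holomorphic and bounded by $M$ on each complex ball of radius $r$ with real center.

Choose a maximal $r/2$-separated subset of $\Omega$. By comparing volumes it has at most $N$ points, and every $x\in\Omega$ is within $r/2$ of one of them. In the proof of Lemma~\ref{lem:skeleton}, let $p_i$ be the tuple of Taylor polynomials of $h_i$ at these points, and apply the Schwarz lemma about the point nearest to $x$. This gives $|K|\le ND_k$ and Eq.~\eqref{eq:skeleton} with $(D_k,M_\ell,\lambda_\ell)$ replaced by $(ND_k,M,\log2)$. The recursion in Appendix~\ref{app:deep} then gives the stated bound.
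\end{proof}

\end{document}
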